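# Zero-Delay Coding for a Multivariate Gaussian on a Gaussian MAC: A Short Proof of the DQLC Gap Under Correct Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-delay transmission of $M\ge2$ Gaussian sources, with equal variances and common correlation $0\le\rho<1$, over a Gaussian multiple access channel is considered under an average power constraint. Floor et al. found that, when rare detection errors are neglected, their Distributed Quantizer Linear Coder (DQLC) attains the fraction $(3/C)^{1-1/M}$ of the performance upper bound at high signal-to-noise ratio (SNR). Here $C$ is a design constant that controls those errors. This paper gives a short, rigorous proof of that result, with the same scheme and the same constant. The formula is the exact limit when distortion is conditioned on correct detection, and the limiting error probability is bounded explicitly. Two complements treat unconditional distortion: the gap of every DQLC then tends to infinity, whereas DQLC preceded by a fixed compressor has a limiting gap of at most $6/(1-\rho)$ for every $M$.

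## I. Introduction

This paper concerns joint source-channel coding (JSCC) for correlated Gaussian sources that are encoded separately and share one Gaussian multiple access channel (GMAC). The receiver may want either the component common to the sources, or every source. For the first task, uncoded transmission is optimal in the symmetric setting [4]. For the second, Lapidoth and Tinguely [5] showed for two sources that uncoded transmission is optimal at low SNR, and that long codes improve on it at high SNR.

Zero-delay schemes for the second task were given by Floor et al., first for two sources [2] and then for $M$ sources [1], [3]. Their multivariate scheme, DQLC, was later adapted to fading channels [6]. The main result of [1] is that at high SNR the signal-to-distortion ratio (SDR) of DQLC is the fraction

$$\mathcal K=(3/C)^{1-1/M}\tag{1}$$

of the performance upper bound [1, Eq. (38)]. The loss is thus constant in the SNR and bounded in $M$. The derivation discards events outside the "significant probability mass", so that no centroid is misdetected. It then reads segment lengths from an ellipse, approximates the $M$ distortions, hypothesizes the form of the answer, solves a recursion for the gains, and sums a series. I know of no simpler derivation. (Comparisons here are with the preprint [1], not with the text of the journal version [3].)

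The main contribution below is a direct proof of (1), given as Theorem 1. The channel noise is absorbed into the last source, and all quantizers get the same step. The channel output is then a number written in a large base, with one digit per source. Only the leading digit matters for the power, which gives (1) in one line. Only the next digit matters when a digit is detected, which gives the error probability.

The scheme, its decoder and the constant (1) belong to [1], [2]. Merging sources through their digits goes back to Shannon [7], and DQLC is viewed as superposition coding in [6]. Accounting separately for anomalous errors is also classical [8].

Like the derivation in [1], Theorem 1 leaves detection errors out of the distortion. The abstract of [1] asserts the constant gap without this qualification. That stronger reading is false, as Proposition 2 shows. It becomes true, with a different constant, once a compressor is added (Theorem 2). Neither complement is used to prove Theorem 1.

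Section II states the problem and derives the distortion lower bound. Section III defines DQLC and proves (1). Section IV treats unconditional distortion, and Section V summarizes.

## II. Problem Statement and Bounds

### A. Problem statement

Fix $M\ge2$ and $0\le\rho<1$. After scaling, the source vector $\mathbf x=(x_1,\dots,x_M)$ is zero-mean Gaussian with unit variances and pairwise correlation $\rho$. Its covariance matrix $K_{\mathbf x}$ has the eigenvalue $\lambda_1=1+(M-1)\rho$ and $M-1$ further eigenvalues $\lambda_2=1-\rho$. The receiver observes

$$z=\sum_{m=1}^M f_m(x_m)+n,$$

where $n\sim\mathcal N(0,1)$ is independent of $\mathbf x$. Source and channel are memoryless. The powers $P_m=\mathbf E f_m(x_m)^2$ satisfy $\sum_mP_m\le MP$, so $P$ is the SNR. The unconditional distortion is

$$D=\frac1M\sum_{m=1}^M\mathbf E(x_m-\hat x_m)^2 .$$

Unless stated otherwise, limits are taken as $P\to\infty$ with $M$ and $\rho$ fixed. We write $a\sim b$ for $a/b\to1$, and $Q$ for the standard Gaussian tail function.

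### B. Distortion lower bound

The benchmark is the bound of [1], which extends that of [5]. A proof is included to keep the paper self-contained.

**Proposition 1.** *Let $\theta=\lambda_1/(1+M\lambda_1P)$. Distributed codes of any block length satisfy*

$$D\ge\big(\theta\lambda_2^{M-1}\big)^{1/M}.\tag{2}$$

*If $P\le\rho/(\lambda_1\lambda_2)$, they also satisfy*

$$D\ge\frac{\theta+(M-1)\lambda_2}{M}.\tag{3}$$

*Proof.* Let $N$ be the block length. The orthonormal Hermite polynomials on $\mathbb R^N$ satisfy $\mathbf E\,H_a(x_i^N)H_b(x_j^N)=\rho^{|a|}\delta_{ab}$ for $i\ne j$. Expanding the encoder outputs at a given time in this basis gives Gebelein's inequality [9] in the form

$$\operatorname{Cov}(f_i,f_j)\le\tfrac{\rho}{2}(\operatorname{Var}f_i+\operatorname{Var}f_j).$$

Hence $\operatorname{Var}\sum_mf_m\le\lambda_1\sum_m\operatorname{Var}f_m$. The mutual information between the source block and the output block is therefore at most $\frac N2\log(1+M\lambda_1P)$.

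Let $\Sigma\preceq K_{\mathbf x}$ be the time-averaged error covariance of the conditional-mean estimator, with eigenvalues $s_1\ge\dots\ge s_M$. By the Gaussian maximum-entropy bound and concavity of $\log\det$, the same mutual information is at least $\frac N2\log(\det K_{\mathbf x}/\det\Sigma)$. Thus $\prod_i s_i\ge\theta\lambda_2^{M-1}$. Since $MD\ge\sum_is_i$, the arithmetic-geometric mean (AM-GM) inequality gives (2).

The condition for (3) is equivalent to $\theta\ge\lambda_2$. AM-GM gives $s_1/\theta+\sum_{i\ge2}s_i/\lambda_2\ge M$, and $\Sigma\preceq K_{\mathbf x}$ gives $s_i\le\lambda_2$ for $i\ge2$. Therefore

$$s_1-\theta\ge\frac{\theta}{\lambda_2}\sum_{i\ge2}(\lambda_2-s_i)\ge\sum_{i\ge2}(\lambda_2-s_i),$$

which proves (3). ∎

In [1], the bound (3) is stated up to the bivariate threshold $P=\rho/(1-\rho^2)$. For $M\ge3$ and $\rho>0$, the water-filling argument there yields only the smaller range above, and (3) is not claimed here beyond that range. This has no effect at high SNR, where the right side of (2) is asymptotic to $1/\varrho_M$, with

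$$\varrho_M=\left(\frac{MP}{(1-\rho)^{M-1}}\right)^{1/M}.$$

This is the high-SNR performance upper bound of [1]. The *gap* of a scheme is its distortion multiplied by $\varrho_M$.

### C. Distributed linear JSCC: uncoded transmission

With $f_m(x_m)=\sqrt P\,x_m$, the receiver sees the component of $\mathbf x$ along $(1,\dots,1)$ and estimates it with mean-squared error $\theta$. It learns nothing about the $M-1$ orthogonal components. The distortion therefore equals the right side of (3) at every SNR, and never falls below $(1-1/M)(1-\rho)$.

## III. Distributed Nonlinear JSCC: DQLC

### A. Encoders and decoders

Let $q_\Delta$ be a uniform midrise or midtread quantizer with step $\Delta$, whose output values are called centroids. Let $\ell_\kappa$ denote clipping to $[-\kappa,\kappa]$. A DQLC has encoders

$$f_m(x_m)=\alpha_m\ell_{\kappa_m}[q_{\Delta_m}(x_m)]\quad(m<M),\qquad f_M(x_M)=\alpha_M\ell_{\kappa_M}[x_M],\tag{4}$$

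where $\alpha_m,\Delta_m>0$ and $0<\kappa_m\le\infty$. Since the noise has been normalized, $\alpha_1$ is left free.

We use the sequential decoder of [1, Eqs. (12), (13)]. Put $\gamma_m=\alpha_m+\rho\sum_{k>m}\alpha_k$. For $m=1,\dots,M-1$ in turn, let

$$g_m=\text{the centroid of encoder $m$ nearest to }\ \frac1{\gamma_m}\Big(z-\sum_{l<m}\alpha_lg_l\Big).\tag{5}$$

Finally, let $g_M=(z-\sum_{l<M}\alpha_lg_l)/\alpha_M$.

### B. Parameters and power calculation

Fix $C>0$ and put $L=\sqrt{C(1-\rho)}$. As in the high-SNR analysis of [1], the limiters are switched off. Give all quantizers the same step $\Delta$, and set

$$d=\frac{\Delta^2}{12},\qquad r=\frac{2L}{\Delta},\qquad\alpha_m=\frac{r^{M-m}}{\sqrt d}.\tag{6}$$

Since $P_m\le(1+\Delta)^2\alpha_m^2$, the power constraint holds if $\Delta$ solves

$$(1+\Delta)^2\sum_{m=1}^M\alpha_m^2=MP.\tag{7}$$

The left side equals $12(1+1/\Delta)^2\sum_{j=0}^{M-1}r^{2j}$, which decreases continuously from $\infty$ to $12$ as $\Delta$ grows. So (7) has a unique solution for large $P$, and $\Delta\to0$, $r\to\infty$.

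The first term in (7) dominates, and $r^2=L^2/(3d)$. Hence $MP\sim\alpha_1^2=(L^2/3)^{M-1}d^{-M}$, that is,

$$d\sim\frac1{\mathcal K\varrho_M}.\tag{8}$$

### C. High SNR analysis

Let $\mathcal S$ be the event that all $M-1$ centroids are detected correctly.

**Theorem 1.** *For all $M\ge2$, $0\le\rho<1$ and $C>0$, the DQLC with parameters (6), (7) satisfies*

$$\lim_{P\to\infty}\Pr(\mathcal S^c)\le2(M-1)\,Q\!\left(\sqrt{\frac C{1+\rho}}\right),\tag{9}$$

*and, for every source $m$,*

$$\lim_{P\to\infty}\varrho_M\,\mathbf E\big[(x_m-g_m)^2\,\big|\,\mathcal S\big]=\frac1{\mathcal K}=\left(\frac C3\right)^{1-1/M}.\tag{10}$$

*Proof.* Define the digits $y_m=q_\Delta(x_m)$ for $m<M$, and $y_M=x_M+\sqrt d\,n$. Then $z=\sum_m\alpha_my_m$ exactly, and $y_m\to x_m$ for every outcome $(\mathbf x,n)$.

*Detection.* Let $m<M$. If $g_l=y_l$ for all $l<m$, then

$$z-\sum_{l<m}\alpha_lg_l=\gamma_my_m+\alpha_{m+1}I_m,\qquad I_m=\sum_{k>m}r^{m+1-k}(y_k-\rho y_m).\tag{11}$$

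So decision $m$ is correct if $|I_m|$ is below $\gamma_m\Delta/(2\alpha_{m+1})=L\gamma_m/\alpha_m$, and wrong if $|I_m|$ is above it. This threshold tends to $L$, while $I_m\to x_{m+1}-\rho x_m$. Hence $1_{\mathcal S}\to1_{\mathcal S_0}$ almost surely, where

$$\mathcal S_0=\{|x_{m+1}-\rho x_m|<L\text{ for all }m<M\}.$$

Each $x_{m+1}-\rho x_m$ is Gaussian with mean zero and variance $1-\rho^2$, so the union bound gives (9). Also $\Pr(\mathcal S_0)>0$, since $\mathcal S_0$ contains a neighborhood of $\mathbf x=0$.

*Distortion.* On $\mathcal S$ we have $g_m=y_m$ for all $m$, including $m=M$. The normalized error $\varepsilon_m=(y_m-x_m)^2/d$ is at most $3$ for $m<M$, and equals $n^2$ for $m=M$. By dominated convergence,

$$\mathbf E[\varepsilon_m1_{\mathcal S}]=\mathbf E[\varepsilon_m1_{\mathcal S_0}]+o(1).$$

For $m=M$, the expectation on the right equals $\Pr(\mathcal S_0)$, because $n$ is independent of $\mathbf x$. For $m<M$, it tends to $\Pr(\mathcal S_0)$ by the $\Delta^2/12$ rule (Lemma 1 in the Appendix). There we take $w(t)$ to be the density of $x_m$ at $t$ multiplied by $\Pr(\mathcal S_0\mid x_m=t)$.

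Dividing by $\Pr(\mathcal S)\to\Pr(\mathcal S_0)$ gives $\mathbf E[(x_m-g_m)^2\mid\mathcal S]\sim d$. Now (10) follows from (8). ∎

The gap (10) is at most $\max(1,C/3)$ for every $M$. In [1], $C=b^2\vartheta$ with $b\approx4$, where $\vartheta$ rises from $1$ to about $2$ with the correlation. Theorem 1 covers every such choice.

In particular, $\vartheta=1+\rho$ turns (9) into $2(M-1)Q(b)$, which is below $6.4\cdot10^{-5}(M-1)$ for $b=4$. The supremum of the gap over $M$ is then $16(1+\rho)/3$. This ranges from $7.27$ dB to $10.28$ dB, and corresponds to the approximate values $7.2$ dB and $10.2$ dB in [1].

No other gains improve on (1) within the approximate model [1, Eq. (31)], with all $C_m=C$. The product of the $M$ distortions in that model telescopes to at least $(L^2/3)^{M-1}/(MP)=(\mathcal K\varrho_M)^{-M}$. By AM-GM, their mean is at least $1/(\mathcal K\varrho_M)$.

The comparison with uncoded transmission needs no conditioning.

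**Corollary 1.** *For $M\ge2$ and $0\le\rho<1$, DQLC with suitable parameters and clipped estimates achieves $D\to0$. It therefore outperforms uncoded transmission at all sufficiently high SNR.*

*Proof.* With $\hat x_m=\ell_T[g_m]$,

$$|\hat x_m-x_m|\le|y_m-x_m|+2T\,1_{\mathcal S^c}+\max(|x_m|-T,0).$$

Take $L^2$ norms and use (9). Let $P\to\infty$, then $C\to\infty$, then $T\to\infty$. ∎

## IV. Distortion When Detection Errors Are Counted

### A. Unmodified DQLC

The conditioning in Theorem 1 cannot be removed by a better choice of parameters or decoder. The proof combines a standard two-point estimation bound (compare [10]) with the pigeonhole principle. A related unbounded loss is known for fixed-rate uniform quantization of a Gaussian [11].

**Proposition 2.** *Fix $M\ge2$ and $0\le\rho<1$. For each $P$, take any encoders of the form (4) that meet the power constraint, and any decoder. Then $\varrho_MD\to\infty$.*

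*Proof.* Write $F(\mathbf x)=\sum_mf_m(x_m)$. Suppose that a measurable set $B$ and its translate $B+\mathbf v$ lie in $[-R,R]^M$, and that $|F(\mathbf x+\mathbf v)-F(\mathbf x)|\le1$ almost everywhere on $B$. Then

$$D\ge c_R\operatorname{vol}(B)\,\|\mathbf v\|^2,\tag{12}$$

where $c_R>0$ depends only on $R$, $M$ and $\rho$. To see this, restrict the integral defining $D$ once to $B$ and once to $B+\mathbf v$, and add. The source density is bounded below on the cube. The minimum of the two conditional densities of $z$ has integral at least $2Q(1/2)$. Finally, $\|\mathbf x-\hat{\mathbf x}\|^2+\|\mathbf x+\mathbf v-\hat{\mathbf x}\|^2\ge\|\mathbf v\|^2/2$ for every $\hat{\mathbf x}$.

Put $\delta=P^{-1/(2M)}$. If the proposition fails, then $D=O(\delta^2)$ along some sequence $P\to\infty$. Four facts hold along that sequence, where $\mathbf e_m$ denotes the $m$th unit vector.

1. **$\Delta_m=O(\delta)$ for $m<M$.** Take $\mathbf v=t\mathbf e_m$ with $t=\min(\Delta_m,1)/4$. Let $B$ consist of those $\mathbf x\in[0,1]^M$ for which $[x_m,x_m+t]$ contains no threshold of quantizer $m$. The excluded volume is at most $t(1+5/(4\Delta_m))\le9/16$, so (12) gives $t=O(\delta)$.

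2. **$1/\alpha_M=O(\delta)$.** Apply (12) with $B=[0,1]^M$ and $\mathbf v=\min(1,1/\alpha_M)\mathbf e_M$.

3. **$\kappa_m\to\infty$.** If $\kappa_m\le\kappa<\infty$ along a subsequence, then $f_m$ is eventually constant on $[\kappa+1,\infty)$. Then (12), with $B=[\kappa+1,\kappa+2]^M$ and $\mathbf v=\mathbf e_m$, contradicts $D\to0$.

4. **$\alpha_m=O(\delta^{-M})$.** By facts 1 and 3, $f_m(t)/\alpha_m\to t$ for every $t$. Fatou's lemma gives $\liminf P_m/\alpha_m^2\ge1$, and $P_m\le MP$.

By fact 1, the grid $[0,1]^{M-1}\cap\prod_{m<M}\Delta_m\mathbb Z$ has at least a positive constant times $\delta^{1-M}$ points. By fact 4, the linear form $\sum_{m<M}\alpha_mu_m$ maps them into an interval of length $O(\delta^{-M})$. So two distinct grid points have images within $O(1/\delta)$ of each other.

Let $(v_1,\dots,v_{M-1})$ be their difference, and set $v_M=-\sum_{m<M}\alpha_mv_m/\alpha_M$. By fact 2, $v_M=O(1)$. After multiplying $\mathbf v$ by the integer $\lceil1/\|\mathbf v\|\rceil$, we have

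$$1\le\|\mathbf v\|=O(1),\qquad v_m\in\Delta_m\mathbb Z\ \ (m<M),\qquad\sum_{m=1}^M\alpha_mv_m=0.$$

By fact 3, the limiters are eventually inactive on $B=[0,1]^M$ and on $B+\mathbf v$. Hence $F(\mathbf x+\mathbf v)=F(\mathbf x)$ almost everywhere on $B$. Now (12) bounds $D$ away from zero, a contradiction. ∎

### B. DQLC with a compressor

The detection errors in (11) arise because the digits are unbounded. Companding [12] makes them bounded, as they are for the uniform sources in the two-to-one scheme of [13].

Use (6) and (7) with $L=\sqrt3$, so that $d\sim(MP)^{-1/M}$. Feed $u_m=\arctan x_m$ to encoder $m$ in place of $x_m$. The power constraint still holds, because $|u_m|\le|x_m|$. Decode as in Section III-A, but with $\gamma_m=\alpha_m$, and output

$$\hat x_m=\ell_{2T}[\tan g_m],\qquad T=\Delta^{-1/4}.$$

Set $\hat x_m=0$ if the tangent is undefined.

**Theorem 2.** *For all $M\ge2$ and $0\le\rho<1$, the unconditional distortion of this zero-delay distributed scheme satisfies*

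$$\lim_{P\to\infty}\varrho_MD=\frac{6}{(1-\rho)^{1-1/M}}\le\frac6{1-\rho}.$$

*Proof.* Define the digits $y_m$ as before, with $u_m$ in place of $x_m$. Let $\mathcal G$ be the event that $|n|,|x_1|,\dots,|x_M|$ are all at most $T$, and let $P$ be large.

On $\mathcal G$ we have $|y_m-u_m|\le\Delta T=T^{-3}$. Identity (11) holds with $0$ in place of $\rho$, and

$$|I_m|\le\frac{\pi/2+T^{-3}}{1-1/r}<\sqrt3=L.$$

Thus $g_m=y_m$ for all $m$ on $\mathcal G$.

On $\mathcal G$ we also have $\cos u_m=(1+x_m^2)^{-1/2}\ge1/(2T)$. Between $u_m$ and $y_m$, the cosine therefore changes only by a factor $1+O(T^{-2})$. The mean value theorem gives, uniformly on $\mathcal G$,

$$\tan y_m-x_m=\big(1+O(T^{-2})\big)(1+x_m^2)(y_m-u_m).$$

This is $O(1/T)$, so the final clipping is inactive on $\mathcal G$.

The probability $\Pr(\mathcal G^c)\le2(M+1)e^{-T^2/2}$ decays faster than any power of $\Delta$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(d)$ to each expectation in

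$$\mathbf E(\hat x_m-x_m)^2=(1+o(1))\,\mathbf E\big[(1+x_m^2)^2(y_m-u_m)^2\big]+o(d).$$

The expectation on the right is asymptotic to $d\,\mathbf E(1+x_m^2)^2=6d$. For $m=M$ this follows from independence. For $m<M$ it is Lemma 1, with $w(t)$ equal to the density of $u_m$ multiplied by $(1+\tan^2t)^2$ on $(-\pi/2,\pi/2)$, and zero elsewhere. Hence $D\sim6(MP)^{-1/M}$, as claimed. ∎

## V. Summary and Extensions

With one quantizer step and geometric gains, DQLC is a positional number system. Its leading digit yields the constant $(3/C)^{1-1/M}$ of [1], which is exact under correct detection for every $M\ge2$ and $0\le\rho<1$. For fixed $C$ this gap is bounded in $M$, although the bound (9) on the error probability grows linearly with $M$.

When detection errors are counted, DQLC still outperforms uncoded transmission at high SNR, but its gap is unbounded. A fixed compressor restores a gap that is constant in the SNR and bounded in $M$. That gap is about $7.8$ dB for independent sources and grows without bound as $\rho\to1$. This paper does not settle whether some zero-delay distributed scheme has an unconditional high-SNR gap that is also bounded uniformly in $\rho$.

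## Appendix

The $\Delta^2/12$ rule is used in the following form, a special case of Fejér's lemma [14, Ch. II].

**Lemma 1.** *For every integrable function $w$ on $\mathbb R$,*

$$\lim_{\Delta\to0}\frac{12}{\Delta^2}\int w(t)\,(q_\Delta(t)-t)^2\,dt=\int w(t)\,dt.$$

*Proof.* The function $12(q_\Delta(t)-t)^2/\Delta^2$ has period $\Delta$ and mean $1$, so the claim holds when $w$ is a step function of bounded support. It extends to all integrable $w$, because such step functions are dense in $L^1$ and the periodic function is bounded by $3$. ∎
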